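# On Uniform Switching Bounds for Nonconvex Piecewise Analytic Penalty Dynamics under a Constant Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the differential inclusion which Nistri and Quincampoix associated with a nonsmooth, nonconvex constrained minimization problem, and we ask how often its trajectories can pass from one smooth regime to another. The vector field is discontinuous, and the trajectories may slide and need not be unique. We assume that the data are piecewise analytic, that the switching functions satisfy a constant rank condition, and that the generalized gradient of the constraint function is bounded away from zero just outside the compact constraint set. We prove that there are at most $K(1+T)$ switchings in time $T$, with one constant $K$ for all trajectories starting near the constraint set and all large penalty parameters. If, in addition, the data are piecewise quadratic on polyhedral cells, or a strict complementarity condition holds, the bound is independent of $T$. Consequently, the multivalued flow is subanalytic on bounded time intervals; in the quadratic case, it is definable in the real exponential field for all times.

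**Key Words.** Nonconvex minimization, exact penalties, differential inclusions, sliding modes, switching bounds, subanalytic sets.

## 1. Introduction

The purpose of this paper is to bound the complexity of the whole family of trajectories of a penalty dynamics. Let $\phi,V:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $S=\{x:V(x)\le0\}$ be nonempty and compact. In Ref. 1, Nistri and Quincampoix approach the problem

$$\min_S\phi\tag{1}$$

through the inclusion

$$\dot x(t)\in\psi_\sigma(x(t)),\quad\text{for a.a. }t\ge0,\tag{2}$$

where $\sigma>0$, $\partial$ denotes the Clarke gradient, and

$$\psi_\sigma(x)=\begin{cases}-\partial\phi(x)-\sigma\partial V(x),&x\notin S,\\-\partial\phi(x),&x\in\operatorname{int}(S),\\-\partial\phi(x)-[0,\sigma]\partial V(x),&x\in\partial S.\end{cases}\tag{3}$$

They study the approach of the trajectories to the critical set $C=\{x\in S:0\in\partial\phi(x)+N_S(x)\}$ under the following hypothesis.

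**(H1)** There are $R,m>0$ such that $|\zeta|\ge m$ whenever $\zeta\in\partial V(x)$ and $0<\operatorname{dist}(x,S)\le R$.

The dynamics is a nonsmooth version of the programming circuit of Ref. 2. Its convergence was later studied through the Łojasiewicz inequality in Ref. 3.

On its way, a trajectory may hit $\partial S$, slide along it, leave it, and return. The same happens on the sets where $\phi$ or $V$ is not smooth. Without convexity, it may leave a sliding mode at a time of its own choosing, so each switching can add a degree of freedom. This suggests the following question: *is there one bound on the number of switchings, valid for all initial points, all such choices, and all large $\sigma$?* We give a positive answer for piecewise analytic data satisfying (H1) and a constant rank condition. In particular, on a bounded time interval, the trajectories form a finite-dimensional subanalytic family.

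A uniform bound says more than finiteness along each trajectory. Consider the relay system

$$\dot x_1=-\operatorname{sign}x_2-a\operatorname{sign}x_1,\qquad\dot x_2=\operatorname{sign}x_1-a\operatorname{sign}x_2,$$

of a type familiar from Ref. 4. For $0<a<1$, the nonzero trajectories switch infinitely often in finite time. For $a=0$, each trajectory switches finitely often on $[0,1]$, but the number is unbounded near the origin. The gradient structure of (3) is what will exclude both phenomena.

Uniform switching bounds go back to Brunovský (Ref. 5) and Sussmann (Ref. 6), who treated continuous piecewise analytic vector fields. Shen (Refs. 7–8) obtained bounds which are robust in the parameters for Lipschitz piecewise analytic and piecewise affine systems. These are the results closest to ours, but they do not apply to the discontinuous field (3). For discontinuous systems, the accumulation of switchings is studied in Ref. 9 in the case of two affine modes, and the sliding modes of convex penalty dynamics are analyzed in Ref. 10. The recent preprints Refs. 11–12 concern the nonoscillation of individual trajectories of differentiable potentials; they are not used here.

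Some of our tools are borrowed. The description of the sliding modes rests on the projection formula and the chain rule of Refs. 13–14. The Noetherian argument of Lemma 2.3 and the passage from switching bounds to subanalyticity are classical; see Refs. 5–6. Our rescaled Lyapunov functions are in the spirit of the similarity variables of Ref. 15 and the control functions of Ref. 16. The main step is an induction on the number of modes which can supply energy to the relative motion; the other modes are retained as purely dissipative terms.

Section 2 contains the bound on bounded time intervals. Section 3 deals with the whole half-line and with the structure of the set of trajectories. Classes of problems satisfying our assumptions are described in the Appendix (Section 4).

## 2. Number of Switchings on Bounded Time Intervals

Let $f_1,\dots,f_q$ be real analytic on $\mathbb R^n$. The *mode* of a point $x$ is

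$$s(x)=(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_q(x))\in\{-1,0,1\}^q.$$

The nonempty sets $P_s=\{x:s(x)=s\}$ are the *cells*. Each cell is relatively open in

$$Z_s=\{x:f_j(x)=0\text{ whenever }s_j=0\}.$$

A *switching* of a trajectory is a discontinuity point of $t\to s(x(t))$. We make the following assumptions.

**(A1)** The set $S$ is a union of cells. On each cell $P_s$, we have $\phi=\phi_s$ and $V=V_s$, where $\phi_s,V_s$ are analytic on $\mathbb R^n$.

**(A2)** If $p\in S$ and $f_j(p)=0$ for all $j$ in a set $\mathcal J$, then the family $(\nabla f_j)_{j\in\mathcal J}$ has constant rank near $p$.

Condition (A2) is the constant rank condition of Ref. 17. It holds for arbitrary affine $f_j$, and also when the active gradients are linearly independent. It persists at all points $p$ of an open set $\mathcal O\supset S$; for affine $f_j$, we take $\mathcal O=\mathbb R^n$.

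Under (H1), we reduce $R$ so that $\{\operatorname{dist}(\cdot,S)\le R\}\subset\mathcal O$, and we let $l>0$ bound $\partial\phi$ on this compact set. We fix $r>0$ smaller than the minimum of $V$ on $\{\operatorname{dist}(\cdot,S)=R\}$, and we put

$$\Omega=\{x:\operatorname{dist}(x,S)\le R,\ V(x)\le r\},\qquad\bar\sigma=2l/m.$$

**Theorem 2.1.** Assume (H1), (A1), (A2). There is $K$ such that, for all $\sigma\ge\bar\sigma$ and $T>0$, every trajectory of (2) starting in $\Omega$ has at most $K(1+T)$ switchings in $[0,T]$. It is analytic between consecutive switchings.

We deduce the theorem from a statement in which the cells do not appear. Let $W_1,\dots,W_N$ be analytic functions, and let $X_i=-\nabla W_i$. A *chain* on a compact interval $J$ consists of a Lipschitz curve $x$, a Lipschitz real function $w$, and a measurable index $\iota$ such that

$$\dot x(t)=X_{\iota(t)}(x(t)),\qquad w(t)=W_{\iota(t)}(x(t)),\qquad\text{for a.a. }t\in J.$$

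Thus, the continuity of $w$ is the only restriction on the changes of index. An *arc* is a compact subinterval on which $x$ is an integral curve of a single $X_i$.

**Proposition 2.1.** Let $W_1(x,\varepsilon),\dots,W_N(x,\varepsilon)$ be analytic near a compact set $\mathcal K\times\mathcal E$. There is $K$ such that, for every $\varepsilon\in\mathcal E$, every chain for the functions $W_i(\cdot,\varepsilon)$ with values in $\mathcal K$ and $|J|\le1$ consists of at most $K$ arcs.

Three lemmas precede the proofs. The first one relates (2) to chains. Its part (ii) corresponds to Propositions 2.1–2.2 of Ref. 1. We prove it because it requires a chain rule, which can fail for general Lipschitz functions (Ref. 18).

**Lemma 2.1.** Assume (A1), (A2), and let $p\in\mathcal O$. There is a ball $U$ about $p$ which meets only cells with $p\in\overline{P_s}$, and on which the nearest point projections $\pi_s$ onto the corresponding $Z_s$ are analytic. Put

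$$W_s=\phi_s\circ\pi_s\ \text{ if }P_s\subset S,\qquad W_s=(\phi_s+\sigma V_s)\circ\pi_s\ \text{ otherwise}.\tag{4}$$

(i) Every trajectory of (2) in $U$ is a chain for the $W_s$, with $\iota=s(x)$ and $w=\phi(x)+\sigma\max(V(x),0)$.

(ii) If (H1) holds and $\sigma\ge\bar\sigma$, every trajectory starting in $\Omega$ stays in $\Omega$, enters $S$ by the time $2r/(\sigma m^2)$, and never leaves $S$ afterwards.

**Proof.** If $p\in\overline{P_s}$, then $p\in Z_s$, and $Z_s$ is an analytic manifold near $p$ by the rank theorem. This gives $U$.

Let $x\in P_s\cap\mathcal O$. By the rank theorem, there are local coordinates $(\xi,\eta)$ at $x$ in which $Z_s=\{\eta=0\}$ and the $f_j$ vanishing at $x$ depend on $\eta$ only. Hence, if $x\in\overline{P_{s'}}$, then $\overline{P_{s'}}$ contains a neighborhood of $x$ in $Z_s$. By continuity, $\phi_{s'}=\phi_s$ and $V_{s'}=V_s$ on this neighborhood.

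By the gradient formula (Ref. 19, Theorem 2.5.1), $\partial\phi(x)$ lies in the convex hull of these vectors $\nabla\phi_{s'}(x)$. Therefore, every element of $\partial\phi(x)$ has the same orthogonal projection on $T_xZ_s$ as $\nabla\phi_s(x)$. The same is true for $V$. If $x\in\partial S$, the projection of $\nabla V_s(x)$ is zero, because $V(x)=0$ and $V\le0$ on $P_s$. In all three cases of (3), the projection of $\psi_\sigma(x)$ on $T_xZ_s$ is thus $-\nabla W_s(x)$.

Almost every time with mode $s$ is a limit of other such times, and so $\dot x\in T_xZ_s$ there. This proves (i).

For (ii), consider the times with $0<\operatorname{dist}(x,S)\le R$, and write $\dot x=-\chi-\sigma\zeta$ with $\chi\in\partial\phi(x)$, $\zeta\in\partial V(x)$. By the above, for almost all these times,

$$(d/dt)V(x)=\langle\nabla V_s(x),\dot x\rangle=\langle\zeta,\dot x\rangle\le l|\zeta|-\sigma|\zeta|^2\le-\sigma m^2/2.$$

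The assertion follows from this inequality and the choice of $r$. □

We now set up the argument by contradiction, which will serve again in Section 3. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence, along a chain,

$$\dot w=-|\dot x|^2,\qquad(d/dt)\,(w-W_i(x))=-|X_\iota-X_i|^2-\langle X_\iota-X_i,X_i\rangle.\tag{5}$$

Here and below, vector fields are evaluated at $x(t)$ unless otherwise stated, and relations involving derivatives or $\iota$ hold almost everywhere.

Let $c(J)$ be the supremum of the cardinalities of families of disjoint compact subintervals which are not arcs. If $c(J)$ is finite, some set of $c(J)$ points meets every such subinterval: take the infimum of the right endpoints, discard the intervals containing it, and repeat. It follows that $J$ is a union of at most $c(J)+1$ arcs.

A sequence of chains is *bad* if $c(J)\to\infty$. We omit the index of the sequence. The symbol $o(1)$ denotes a quantity tending to zero along the sequence, uniformly on the interval under consideration. The constants $M$, and those implicit in $O(\cdot)$, are uniform in the same sense.

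A *refinement* is a bad sequence obtained by passing to a subsequence and to subintervals. A bad sequence can be divided into any fixed number of consecutive bad parts. If it is cut into a number of parts which grows slowly enough, one of the parts is bad.

An index is *used* if $\iota$ takes that value on a set of positive measure. Choose a refinement for which the set $A$ of used indices is constant and as small as possible. We call it *reduced*. Every further refinement eventually uses every index of $A$.

A nonempty set $I\subset A$ is a *core* if, for all $i,i'\in I$ and $j\in A\setminus I$,

$$|X_i-X_{i'}|\le o(1)|X_j-X_i|,\tag{6a}$$

$$|\langle X_j-X_i,X_i\rangle|\le o(1)|X_j-X_i|^2.\tag{6b}$$

The set $A$ is a core, and a core remains a core under refinement. A time is *slow* if $\iota\in I$, and *fast* otherwise. By (5) and (6b), at fast times,

$$(d/dt)\,(w-W_i(x))=-(1+o(1))|\dot x-X_i|^2,\qquad\text{for every }i\in I.\tag{7}$$

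All these notions are preserved if we reverse time and change the signs of $w$ and of the $W_i$.

**Lemma 2.2.** Let $I$ be a core of a reduced bad sequence.

(i) After a refinement, $\min_{i\in I}W_i(x)\le w\le\max_{i\in I}W_i(x)$ on $J$.

(ii) There is no partition of $I$ into nonempty sets $I^-,I^+$ such that $\max_{I^-}W_i(x)<\min_{I^+}W_i(x)$ throughout a refinement.

**Proof.** Where $w<\min_IW_i(x)$, almost all times are fast, and $w-\min_IW_i(x)$ is nonincreasing by (7). So this inequality, once true, persists to the end of $J$, and no index of $I$ is used later. Similarly, if $w>\max_IW_i(x)$ at some time, no index of $I$ is used earlier. Divide $J$ into three bad parts. Since the outer parts use all the indices, (i) holds on the middle part.

Suppose that a partition as in (ii) exists. Where $w$ lies strictly between the two quantities, almost all times are fast, and $w-\max_{I^-}W_i(x)$ is nonincreasing. Thus, the inequality $w\le\max_{I^-}W_i(x)$ persists once it holds. No index of $I^+$ can then be used after an index of $I^-$. Dividing $J$ into two bad parts gives a contradiction. □

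Given a core $I$, we fix $i_0\in I$ and write

$$X=X_{i_0},\qquad g_i=W_i-W_{i_0},\qquad u=\dot x-X(x),\qquad H=w-W_{i_0}(x).$$

Then $u=-\nabla g_\iota(x)$ and $H=g_\iota(x)$. After the refinement in Lemma 2.2(i), we have

$$|H|\le\max_{i\in I}|g_i(x)|,\qquad\dot H=\begin{cases}-|u|^2+\langle\nabla g_\iota,X\rangle&\text{at slow times},\\-(1+o(1))|u|^2&\text{at fast times}.\end{cases}\tag{8}$$

**Lemma 2.3.** Let a vector field $X$ and a function $G$ be analytic near $p$. For every sufficiently large integer $d$, there are a neighborhood of $p$ and a constant $M$ with the following property. Let $\gamma:[0,t]\to\mathbb R^n$, $0<t\le1$, be an integral curve of $X$ in this neighborhood. Let $F=G\circ\gamma$, and let $\Pi$ be its Taylor polynomial of degree $d-1$ at $0$. Then, on $[0,t]$,

$$|F-\Pi|+t|\dot F-\dot\Pi|\le Mt\max_{k<d}t^k|F^{(k)}(0)|.$$

**Proof.** The ring of analytic germs at $p$ is Noetherian. So, for all large $d$, the Lie derivatives satisfy $X^dG=\sum_{k<d}\mu_kX^kG$ near $p$, with bounded analytic $\mu_k$. Thus,

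$$F^{(d)}=\sum_{k<d}\mu_k(\gamma)F^{(k)}.$$

The vector $\mathbf F=(t^kF^{(k)})_{k<d}$, with $t$ fixed, satisfies $|\dot{\mathbf F}|\le M|\mathbf F|/t$. By the Gronwall inequality, $|\mathbf F|\le M|\mathbf F(0)|$ on $[0,t]$. Consequently, $t^d|F^{(d)}|\le Mt|\mathbf F(0)|$, and the Taylor formula concludes. □

**Proof of Proposition 2.1.** Otherwise, there is a bad sequence, along which $\varepsilon$ may vary. After a refinement, $|J|\to0$, $\varepsilon$ converges, $x$ converges uniformly to a point, and the sequence is reduced. Among all further refinements, choose one having a core $I$ of least cardinality, and arrange (8). We shall construct a smaller core.

*Step 1. Choice of the origin of time.* Let $\mathcal T_0$ be the set of left endpoints of a finite family of disjoint compact intervals which are not arcs, with $\#\mathcal T_0\to\infty$. Divide the convex hull of $\mathcal T_k$ into eight equal parts, and let $\mathcal T_{k+1}$ consist of the points of $\mathcal T_k$ in a most populated part. Continue as long as the sets have at least two points. The number of steps tends to infinity.

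Place the origin at a point of the last set. The largest distance from $0$ to a point of $\mathcal T_k$ lies between $(1/2)\operatorname{diam}\mathcal T_k$ and $\operatorname{diam}\mathcal T_k$. It therefore decreases by a factor of at least $4$ at each step. At least half of these farthest points lie on the same side of $0$. Reversing time if necessary, we obtain *marks*

$$0<t_1<t_2<\cdots,\qquad t_{k+1}\ge4t_k,$$

whose number tends to infinity, such that no $[t_k,t_{k+1}]$ is an arc.

We call a *block* an interval spanned by consecutive marks whose number tends to infinity. A block is a refinement, and its length in the variable $\log t$ tends to infinity. Halves and thirds of a block are measured by the number of marks.

*Step 2. An a priori estimate.* Let $\gamma$ be the integral curve of $X$ with $\gamma(0)=x(0)$. Put

$$y=x-\gamma,\qquad a_i=\nabla g_i(\gamma),\qquad b_i=g_i(\gamma),\qquad i\in I.$$

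The gradient of $\langle\nabla g_i,X\rangle$ at $\gamma$ equals $\dot a_i+O(|a_i|)$. Hence,

$$\begin{aligned}\dot y&=u+O(|y|),\\\nabla g_i(x)&=a_i+O(|y|),\\g_i(x)&=b_i+\langle a_i,y\rangle+O(|y|^2),\\\langle\nabla g_i,X\rangle(x)&=\dot b_i+\langle\dot a_i,y\rangle+O(|a_i||y|+|y|^2).\end{aligned}\tag{9}$$

Apply Lemma 2.3, with a common $d\ge2$, to the $g_i$ and their first partial derivatives, treating $\varepsilon$ as an additional constant state variable. For $t>0$, define

$$\Lambda(t)=\max_{i\in I,\ k<d}\max\Big\{|a_i^{(k)}(0)|\,t^k,\ \big(|b_i^{(k)}(0)|\,t^{k-1}\big)^{1/2}\Big\}.$$

On $[0,t]$, the lemma gives

$$|a_i|+t|\dot a_i|\le M\Lambda(t),\qquad|b_i|+t|\dot b_i|\le Mt\Lambda(t)^2.$$

Let $D=\int_0^t|u|^2$ and $Y=\max_{[0,t]}|y|$. By (9) and the Gronwall inequality, $Y\le M\sqrt{tD}$. Integrating (8) over $[0,t]$ and using (9), we get

$$D\le M(t\Lambda^2+\Lambda Y+Y^2)\le M\big(t\Lambda^2+\Lambda\sqrt{tD}+tD\big),$$

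where $\Lambda=\Lambda(t)$. Since $t=o(1)$, it follows that

$$D\le Mt\Lambda^2,\qquad|y(t)|\le Mt\Lambda,\qquad|H(t)|\le Mt\Lambda^2.\tag{10}$$

In particular, $\Lambda\not\equiv0$; otherwise, $u=0$ and $[t_1,t_2]$ would be an arc.

*Step 3. Rescaling.* The function $\Lambda$ is the maximum of monomials with exponents in $\{-1/2,0,1/2,\dots,d-1\}$. So, along a subsequence, there are a block and a fixed exponent $\kappa$ such that $\Lambda=\lambda t^\kappa$ on the block; the coefficient $\lambda>0$ may vary along the sequence. Remove the first and last thirds of the block. On the remainder, all the monomials with other exponents are $o(\Lambda)$.

By Lemma 2.3, along a further subsequence,

$$\begin{aligned}a_i&=\Lambda(\alpha_i+o(1)),&t\dot a_i&=\Lambda(\kappa\alpha_i+o(1)),\\b_i&=t\Lambda^2(\beta_i+o(1)),&\dot b_i&=\Lambda^2((2\kappa+1)\beta_i+o(1)).\end{aligned}$$

The constants $(\alpha_i,\beta_i)\in\mathbb R^n\times\mathbb R$ are not all zero, while $(\alpha_{i_0},\beta_{i_0})=0$. Put

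$$\rho=\kappa+1\ge1/2,\qquad z=\frac y{t\Lambda},\qquad h=\frac H{t\Lambda^2},\qquad v=\frac u\Lambda,\qquad\ell_i(z)=\beta_i+\langle\alpha_i,z\rangle.$$

By (10), $z$ and $h$ are bounded. Formulas (9) become

$$\begin{aligned}\nabla g_i(x)&=\Lambda(\alpha_i+o(1)),\\g_i(x)&=t\Lambda^2(\ell_i(z)+o(1)),\\\langle\nabla g_i,X\rangle(x)&=\Lambda^2\big((2\rho-1)\ell_i(z)-\rho\langle\alpha_i,z\rangle+o(1)\big).\end{aligned}\tag{11}$$

If all the $\alpha_i$ were zero, the $\beta_i$ would not be all equal, and the second line would contradict Lemma 2.2(ii). Thus, the $\alpha_i$ are not all equal. By (6a), $|v|\to\infty$ uniformly at fast times.

Let a prime denote differentiation with respect to $\tau=\log t$. Then

$$z'=v-\rho z+o(1),\qquad h'=\dot H/\Lambda^2-(2\rho-1)h.$$

Introduce

$$E=h+(\rho/2)|z|^2,\qquad z_i=-\alpha_i/\rho,\qquad e_i=\beta_i-|\alpha_i|^2/(2\rho).$$

At slow times with $\iota=i$, (8) and (11) give $h=\ell_i(z)+o(1)$ and $h'=-|\alpha_i|^2-\rho\langle\alpha_i,z\rangle+o(1)$. Therefore,

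$$\begin{aligned}z'&=-\rho(z-z_i)+o(1),\\E&=e_i+(\rho/2)|z-z_i|^2+o(1),\\E'&=-|z'|^2+o(1)=-2\rho(E-e_i)+o(1).\end{aligned}\tag{12}$$

At fast times, (8) gives

$$E'=-(1+o(1))|z'|^2,\qquad|z'|\to\infty.\tag{13}$$

*Step 4. The rescaled curve settles.* The errors in (12) need not have a small integral over a block, so we use the finiteness of the set of values $e_i$. Let $e^*=\max_Ie_i$. Since $E$ is bounded, (12) and (13) imply

$$E'\le-2\rho(E-e^*)+o(1).$$

After discarding the first half of the block, we have $E\le e^*+o(1)$.

Next, let $\delta>0$ be so small that no $e_i$ lies in $(e^*-3\delta,e^*)$. Suppose that $E\in[e^*-2\delta,e^*-\delta]$. At a slow time, the second line of (12) forces $e_\iota\le e^*-3\delta$, and the third gives $E'<0$. At a fast time, $E'<0$ as well. So, far enough in the sequence, $E$ cannot cross this band upward.

An index with $e_i=e^*$ is used in the second half of the present block, and $E\ge e^*-o(1)$ when it is used. Hence, $E\ge e^*-2\delta$ on the first half, to which we now restrict ourselves. As $\delta$ is arbitrary, $E=e^*+o(1)$ there.

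By (12) and (13), $E'\le-(1/2)|z'|^2+o(1)$. Thus, $\int|z'|^2d\tau=o(1)$ on every $\tau$-interval of length $1$ in the block. On such an interval, $z$ has oscillation $o(1)$, and $z'=o(1)$ on a set of positive measure. These times are slow, so $z$ is within $o(1)$ of the finite set $\{z_i\}$.

By continuity, along a subsequence, $z=\bar z+o(1)$ on the whole block, where $\bar z$ is one of the $z_i$. Then $h$ also converges uniformly to a constant. Since every index of $I$ is used,

$$\ell_i(\bar z)=\ell_j(\bar z),\qquad\text{for all }i,j\in I.\tag{14}$$

*Step 5. A smaller core.* The set $I'=\{i\in I:\alpha_i=-\rho\bar z\}$ is nonempty and different from $I$. Let $i,i'\in I'$ and $j\in I\setminus I'$. By (11),

$$|X_i-X_{i'}|=o(\Lambda),\qquad|X_j-X_i|=\Lambda(|\alpha_j-\alpha_i|+o(1)),\qquad\alpha_j\ne\alpha_i.$$

By (11) and (14),

$$\begin{aligned}\langle X_i-X_j,X_i\rangle&=\langle\nabla g_j-\nabla g_i,\,X-\nabla g_i\rangle\\&=\Lambda^2\big[(2\rho-1)(\ell_j-\ell_i)(\bar z)-\langle\alpha_j-\alpha_i,\rho\bar z+\alpha_i\rangle+o(1)\big]\\&=o(\Lambda^2).\end{aligned}$$

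So (6a) and (6b) hold for these $j$. For $j\in A\setminus I$, they are inherited. Thus, $I'$ is a core, contrary to the choice of $I$. □

**Proof of Theorem 2.1.** By Lemma 2.1(ii), a trajectory has a first phase outside $S$, possibly empty, and a second phase in $S$.

In the first phase, use $\sigma t$ as the time. This phase then lasts at most $2r/m^2$, and the trajectory is locally a chain for the functions $(\varepsilon\phi_s+V_s)\circ\pi_s$, with $\varepsilon=1/\sigma\in[0,1/\bar\sigma]$. In the second phase, it is locally a chain for the functions $\phi_s\circ\pi_s$, which do not involve $\sigma$. In both phases, the speed is now bounded independently of $\sigma$.

Cover $\Omega$ by finitely many balls whose closed doubles lie in balls given by Lemma 2.1. On any time interval of a fixed small length, the trajectory remains in one of these doubles. By Proposition 2.1, it consists there of a bounded number of arcs.

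For short times, the flows which generate the arcs are jointly analytic in the time, the initial point, and $\varepsilon$. The structure $\mathbb R_{\rm an}$ of restricted analytic functions is o-minimal, so its definable families have a bounded number of connected components (Ref. 20). Hence, on each arc, $f_j(x(t))$ vanishes identically or has a bounded number of zeros. Summing over the intervals gives the bound.

Between switchings, $x$ locally solves the analytic equation $\dot x=-\nabla W_s(x)$. □

**Remark 2.1.** The proof of Proposition 2.1 uses the second identity of (5), but not the first. It therefore applies also to the fields $X_i=X^0-\nabla W_i$, where $X^0$ is any common analytic drift; the sign of $X^0$ is changed when time is reversed.

## 3. Number of Switchings on the Whole Half-Line

We now remove the dependence on $T$ under either of the following assumptions.

**(A3)** The $f_j$ are affine, and the $\phi_s,V_s$ are polynomials of degree at most $2$.

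**(A4)** For each cell $P_s\subset S$, the restriction of $\phi_s$ to $Z_s$ has no critical point in $\overline{P_s}\setminus P_s$.

Condition (A3) requires neither convexity nor nondegeneracy. Condition (A4) is a form of strict complementarity; it is generic in the sense of Proposition 4.1(iii).

**Theorem 3.1.** Assume (H1), (A1), (A2), and either (A3) or (A4). There is $K$ such that, for all $\sigma\ge\bar\sigma$, every trajectory of (2) starting in $\Omega$ has at most $K$ switchings in $[0,+\infty)$.

We first record the standard length estimate.

**Lemma 3.1.** For fixed functions $W_i$ analytic near a compact set, the chains in this set have uniformly bounded length. Under (A1) and (A2), the same holds, uniformly in $\sigma$, for the trajectories of (2) in $S$.

**Proof.** By the Łojasiewicz inequality (Ref. 21), a function $W$ analytic at $p$ satisfies $|W-W(p)|^\theta\le M|\nabla W|$ near $p$, for some $\theta\in(0,1)$. By compactness, and by Lemma 2.1 in the second case, there are $M$, $\theta\in(0,1)$, and finitely many numbers $w_k$ such that

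$$\min_k|w-w_k|^\theta\le M|\dot x|$$

along all the curves considered. Since $\dot w=-|\dot x|^2$, the length is at most $M\sum_k\int|w-w_k|^{-\theta}dw$, the integrals being taken over a fixed bounded interval. □

**Proposition 3.1.** Let $W_1,\dots,W_N$ be polynomials of degree at most $2$, and let $\mathcal K$ be compact. There is $K$ such that every chain in $\mathcal K$, whatever its duration, consists of at most $K$ arcs.

**Proof.** Suppose that there is a bad sequence. By Lemma 3.1, we can refine it so that the lengths of the curves tend to zero. After a further refinement and a translation, it is reduced and $x\to0$ uniformly. By Proposition 2.1, $|J|\to\infty$ for every refinement.

Since $\int_J|\dot x|\to0$, the set $I_0=\{i\in A:X_i(0)=0\}$ is nonempty. Since the variation of $w$ tends to zero, the values $W_i(0)$, $i\in A$, are equal; we may take them to be zero. Thus,

$$W_i(x)=(1/2)\langle Q_ix,x\rangle,\qquad i\in I_0,$$

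with $Q_i$ symmetric. For a nonempty set $I\subset I_0$, let

$$F_I=\sum_{\mu\in\mathbb R}\ \bigcap_{i\in I}\ker(Q_i-\mu),$$

and let $y_I$ be the orthogonal projection of $x$ on $F_I^\perp$. The matrices $Q_i$, $i\in I$, preserve $F_I$ and $F_I^\perp$, and they agree on $F_I$.

Call $I$ a *strong core* if (6b) holds and

$$|y_I|\le o(1)|X_j-X_i|,\qquad i\in I,\ j\in A\setminus I.\tag{15}$$

As $|X_i-X_{i'}|\le M|y_I|$ for $i,i'\in I$, a strong core is a core. The set $I_0$ is a strong core. Choose a refinement with a strong core $I$ of least cardinality, arrange (8), and write $y=y_I$, $Q=Q_{i_0}$. For $i\in I$,

$$g_i(x)=(1/2)\langle(Q_i-Q)y,y\rangle,\qquad\langle\nabla g_i,X\rangle=-\langle(Q_i-Q)y,Qy\rangle.$$

Consequently,

$$|H|\le M|y|^2,\qquad\dot H\le-(1/2)|u|^2+M|y|^2,\qquad|\dot y|\le M|y|+|u|.\tag{16}$$

We claim that $y$ has no zero. On an interval of length $\delta\le1$ containing a zero, (16) gives

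$$\int|u|^2\le M\max|y|^2\le M\delta\int|u|^2.$$

For a fixed small $\delta$, this forces $u=0$ and $y=0$ on the interval. By repetition, $J$ would be an arc, which proves the claim.

We may therefore put

$$z=\frac y{|y|},\qquad v=\frac u{|y|},\qquad E=\frac{2H+\langle Qy,y\rangle}{|y|^2}.$$

The function $E$ is bounded. At fast times, $|v|\to\infty$ by (15), and (8) and (16) give

$$\dot E=-2(1+o(1))|v|^2,\qquad|\dot z|\le2|v|\le-\dot E.\tag{17}$$

At slow times with $\iota=i$, we have $\dot y=-Q_iy$, and so

$$E=\langle Q_iz,z\rangle,\qquad\dot z=-(Q_i-E)z,\qquad\dot E=-2|\dot z|^2.\tag{18}$$

If $E$ then lies between consecutive distinct eigenvalues $\mu_1<\mu_2$ of $Q_i$, the inequality $\langle(Q_i-\mu_1)(Q_i-\mu_2)z,z\rangle\ge0$ reads

$$|\dot z|^2\ge(E-\mu_1)(\mu_2-E).$$

Let $\Sigma$ be the finite set of all the eigenvalues of the $Q_i$. We have shown that $E$ is nonincreasing and that

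$$|\dot z|\le M\big(1+\operatorname{dist}(E,\Sigma)^{-1/2}\big)|\dot E|,\qquad\text{where }E\notin\Sigma.$$

Almost everywhere on the set where $E\in\Sigma$, both $\dot E$ and $\dot z$ vanish. Hence, $z$ and $E$ have uniformly bounded variation. After a refinement, they converge uniformly to a unit vector $\bar z\in F_I^\perp$ and a number $\mu$.

Since $|J|\to\infty$, we have $\dot E=o(1)$ on a set of positive measure. By (17), these times are slow. So, by (18), the set

$$I'=\{i\in I:Q_i\bar z=\mu\bar z\}$$

is nonempty. It differs from $I$, because $\bar z\notin F_I$. Moreover, every $j\in I$ is used, so $\langle Q_j\bar z,\bar z\rangle=\mu$.

For $i\in I'$ and $j\in I\setminus I'$, we obtain

$$|X_j-X_i|=|y|\,\big(|(Q_j-\mu)\bar z|+o(1)\big),\qquad(Q_j-\mu)\bar z\ne0,$$

$$\langle X_j-X_i,X_i\rangle=\langle(Q_j-Q_i)y,Q_iy\rangle=|y|^2\big(\mu\langle(Q_j-\mu)\bar z,\bar z\rangle+o(1)\big)=o(|y|^2).$$

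Finally, $F_{I'}\supset F_I+\mathbb R\bar z$, so $|y_{I'}|=o(|y|)$. These estimates give (6b) and (15) for $I'$ when $j\in I\setminus I'$; for $j\in A\setminus I$, the conditions are inherited. Thus, $I'$ is a smaller strong core, a contradiction. □

**Proof of Theorem 3.1.** By Theorem 2.1 and Lemma 2.1(ii), it suffices to consider trajectories in $S$.

Under (A3), the projections $\pi_s$ are affine and globally defined. The trajectories are chains for the fixed polynomials $\phi_s\circ\pi_s$, and Proposition 3.1 bounds the number of arcs. On an arc, $(d/dt)f_j(x(t))$ is a linear combination of at most $n$ real exponentials. By the Rolle theorem, $f_j(x(t))$ is constant or has at most $n$ zeros. This proves the first case.

Assume (A4), and suppose that the number of switchings is unbounded. By Lemma 3.1, there are pieces of trajectories whose lengths tend to zero, which converge uniformly to a point $p\in S$, and whose numbers of switchings tend to infinity.

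Let $s_0=s(p)$, and take the functions (4) at $p$. By (A4), $X_s(p)\ne0$ for every mode $s\ne s_0$ which occurs. The total time spent in these modes therefore tends to zero. If also $X_{s_0}(p)\ne0$, the durations of the pieces tend to zero, contradicting Theorem 2.1.

So $X_{s_0}(p)=0$. The function $H=w-W_{s_0}(x)$ vanishes in mode $s_0$. By (5), far enough in the sequence, $\dot H<0$ in the other modes. Hence, between the first and the last time in mode $s_0$, if there are any, the mode is $s_0$ almost everywhere. It is then $s_0$ everywhere on that interval, since $P_{s_0}$ is closed near $p$.

All the switchings thus lie in at most two intervals whose lengths tend to zero. This again contradicts Theorem 2.1. □

In the quadratic case, the bound on a bounded interval can be made independent of the geometry of the cells.

**Corollary 3.1.** Assume (A1) and (A3), and let $\sigma>0$. Let $L$ bound the norms of the Hessians of all the $\phi_s$ and $\phi_s+\sigma V_s$. Every trajectory of (2) has at most $K(n,q)(1+LT)$ switchings in $[0,T]$, where $K(n,q)$ depends only on $n$ and $q$.

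**Proof.** The trajectory is a chain for at most $3^q$ polynomials $W_s$ with Hessians bounded by $L$. On an interval $[t_0,t_0+T_1]$ with $LT_1\le1$, put

$$\tilde x(t)=\lambda^{-1}\big(x(t_0+T_1t)-x(t_0)\big),\qquad\tilde W_s(\xi)=T_1\lambda^{-2}W_s(x(t_0)+\lambda\xi).$$

Then $\tilde x$ is a chain on $[0,1]$ for the $\tilde W_s$. For large $\lambda$, the values, gradients, and Hessians of the $\tilde W_s$ at $0$ have norm at most $1$, and so $|\tilde x|\le2$. Apply Proposition 2.1 with these coefficients as the parameter, and count the switchings on each arc as in the proof of Theorem 3.1. □

Finally, we describe the set of all the trajectories. Recall that the bounded sets definable in $\mathbb R_{\rm an}$ are subanalytic (Ref. 20). The real exponential field $\mathbb R_{\exp}$ is also o-minimal (Ref. 22), so its definable sets have finitely many connected components.

**Corollary 3.2.** Assume (H1), (A1), (A2), and fix $\sigma\ge\bar\sigma$.

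(i) For each $T>0$, there are a set $\mathcal P\subset\mathbb R^k$ and a map $\Phi:\mathcal P\times[0,T]\to\mathbb R^n$, both definable in $\mathbb R_{\rm an}$, such that the curves $\Phi(a,\cdot)$ are exactly the trajectories of (2) on $[0,T]$ starting in $\Omega$. In particular, the set of their triples $(x(0),t,x(t))$ is subanalytic, and so is the set of points of $\Omega$ from which more than one of them starts.

(ii) Under (A3), such a parametrization exists on $[0,+\infty)$, definable in $\mathbb R_{\exp}$. In particular, the set of points of $\Omega$ from which some trajectory reaches $C$ in finite time has finitely many connected components. The same holds with "every" in place of "some".

**Proof.** By the proof of Theorem 2.1, every trajectory on $[0,T]$ is a concatenation of a bounded number of pieces taken from finitely many restricted analytic flows. Parametrize all such concatenations by the initial point, the list of flows, and the durations. They form a definable family.

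The graph of $\psi_\sigma$ over $\Omega$ is definable by (A1) and the definition of the Clarke gradient. A concatenation in $\Omega$ solves (2) if and only if the definable set of times at which (2) fails contains no interval. This is a definable condition on the parameters, which proves (i).

For (ii), use Theorem 3.1 and note that the gradient flow of a polynomial of degree at most $2$ is definable in $\mathbb R_{\exp}$ for all times. The remaining assertions follow because $C$ is semialgebraic. □

## 4. Appendix

The next proposition indicates the range of our assumptions.

**Proposition 4.1.**

(i) Let $\phi,f_1,\dots,f_q$ be analytic, and let $S=\{x:f_j(x)\ge0,\ j=1,\dots,q\}$ be nonempty and compact. Suppose that the active gradients are linearly independent at every point of $S$. Then (H1), (A1), (A2) hold with $V=\sum_j\max(-f_j,0)$.

(ii) Let $S$ be a nonempty finite union of simplices. Let $\phi$ be continuous and equal to a polynomial of degree at most $2$ on each member of a finite cover of $\mathbb R^n$ by convex polyhedra. Then (H1) and (A1)–(A3) hold for a suitable piecewise affine $V$ and suitable $f_j$.

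(iii) Under (A1) and (A2), the objective $\phi+\langle v,\cdot\rangle$ satisfies (A4) for almost every $v\in\mathbb R^n$.

**Proof.** In (i), only (H1) needs to be checked. Let $x\notin S$ be close to $p\in S$. Every element of $\partial V(x)$ is a combination of the $-\nabla f_j(x)$ with $f_j(p)=0$, and at least one coefficient equals $1$. Linear independence and the compactness of $S$ give (H1).

For (ii), take a locally finite triangulation of $\mathbb R^n$ in which $S$ is a subcomplex containing every simplex whose vertices all lie in $S$. Let $V$ be affine on each simplex, equal to $0$ at the vertices in $S$ and to $1$ at the others. Then $S=\{V\le0\}$.

If $0<V(x)<1$, the smallest simplex containing $x$ has an edge $[a,b]$ with $V(a)=0$ and $V(b)=1$. Every $\zeta\in\partial V(x)$ satisfies $\langle\zeta,b-a\rangle=1$. There are finitely many such edges, so (H1) holds. For the $f_j$, take the affine functions defining the given polyhedra and the $n$-simplices which meet $S$.

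For (iii), let $P_s\subset S$, and let $Z$ be a small connected neighborhood in $Z_s$ of a point of $\overline{P_s}$. It is an analytic manifold, of dimension $k$ say. The product of the $f_j$ with $s_j\ne0$ is not identically zero on $Z$, and it vanishes on $\overline{P_s}\setminus P_s$. Thus, $Z\cap(\overline{P_s}\setminus P_s)$ is covered by countably many manifolds of dimension less than $k$.

The exceptional vectors have the form $v=\nu-\nabla\phi_s(x)$, with $x$ in one of these manifolds and $\nu\perp T_xZ$. They lie in countably many smooth images of manifolds of dimension less than $n$, hence in a null set. □

**Remark 4.1.** Analyticity cannot be replaced by $C^\infty$ regularity. Near the origin of $\mathbb R^2$, take

$$\phi=-x_1,\qquad V=f_1=e^{-1/x_1^2}\sin(1/x_1)-x_2.$$

For large $\sigma$, a trajectory from the origin stays in $S$, with $x_1$ increasing and $x_2$ nondecreasing. It follows that $x_2>0$ for small $t>0$. So the trajectory touches $\partial S$ at arbitrarily small positive times, while it lies in $\operatorname{int}(S)$ whenever $\sin(1/x_1)\le0$.

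**Remark 4.2.** Our proofs give no explicit value for $K$. They do not decide whether the uniform bound of Theorem 2.1 holds without (A2), or whether that of Theorem 3.1 holds when both (A3) and (A4) fail.
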